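# A SHARP THRESHOLD FOR THE GLOBAL CONVERGENCE OF ELITIST LOCAL SEARCH ON SUMS OF MORSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random search which moves each of $k$ particles by at most a fixed, arbitrarily small distance and keeps the move only if $f(p^1)+\dots+f(p^k)$ decreases. Here $f$ is a Morse function on a convex body, with one global minimum and with strict interior local minima, and the initial swarm is not concentrated near the local minima. Let $D>0$ be the largest ratio of the barrier at a wrong minimum to the height of that minimum. We prove that the expected number of particles which converge to a wrong minimum is $k^{1-1/D+o(1)}$. As $k\to\infty$, the probability of finding the exact global minimum of the sum tends to one if $D<1$ and to zero if $D>1$. If all summands but one are replaced by a fixed convex quadratic, the search fails with probability $k^{-1/D+o(1)}$, whatever the value of $D$. The results concern the limit point, not the running time.

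*Key words and phrases.* Stochastic optimization, global optimization, elitist selection, simulated annealing, metastability.

## 1. Introduction

Many stochastic optimization methods are recursions $x_{t+1}=T_t(x_t,y_t)$ driven by a random input $y_t$. Under compactness and continuity assumptions, Tarłowski [11] proved global convergence of such a recursion when the expected cost never increases and recurring blocks of $s+1$ steps decrease it strictly from every non-optimal point. The blocks are intended for swarms whose particles move gradually. A swarm enters that theory as one point of $A^k$, with the cost
$$\widehat f(p^1,\dots,p^k)=f(p^1)+\dots+f(p^k).$$

Let us combine these two features literally. Every particle makes a short random step, and the new swarm is kept only if $\widehat f$ has decreased. The block condition then fails for every $s$. Indeed, if $f$ has two local minima, then $\widehat f$ has $2^k$ of them, and the algorithm can leave none. We ask which one it selects when $k$ is large.

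One might expect a fixed fraction of the particles to be trapped, as happens when their moves are accepted separately. This is not so. Let $f$ be a Morse function with $\min f=0$, subject to the nondegeneracy assumptions of Section 2, and let the initial swarm not be concentrated near the local minima. If each wrong minimum $m$ can be joined to the global one below the level $2f(m)$, then with probability tending to one *all* particles converge to the global minimum. If some wrong minimum requires a level above $2f(m)$, a definite power of $k$ of them fail. We also show that sufficiently many irrelevant convex variables make the search succeed with high probability for every such $f$.

The reason is that a particle may climb at the expense of the others. Along the accepted steps it moves like a simulated annealing chain, whose temperature is produced by the rest of the swarm and falls on the time scale $k$.

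The closest earlier result is due to Catoni [1]. He showed that simulated annealing on a finite set, with the best cooling schedule of length $k$, fails with probability $k^{-1/D+o(1)}$, where $D$ is the *difficulty* of the landscape. Trouvé [12] extended this to generalized annealing, and the ratio of gap to barrier appears earlier in the study of slow cooling by Huse and Fisher [8]. We obtain the same exponent for an algorithm which has no schedule and never accepts a worse point.

The use of extra variables as a heat bath goes back to Creutz [2], and uniform sampling below the current level underlies Skilling's nested sampling [10]. The exponential tilting of a summand conditioned on the sum is classical, see [3]. For elitist search in a fixed dimension, known results describe convergence to critical points [6] and the gradient descent limit for vanishing steps [13]. To our knowledge, neither the threshold nor the exponent has been obtained for elitist search before.

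Section 2 defines the algorithm and states Theorem 1 and Theorem 2. Section 3 gives metastability estimates for one particle, and Section 4 describes one accepted step. Section 5 controls the temperature and proves the more general Theorem 3, from which the main results are deduced in Section 6.

## 2. The algorithm and the main results

Let $A\subset\mathbb R^d$ be compact and convex, with nonempty interior, and fix $r>0$. For a continuous $f\colon A\to\mathbb R$ put
$$B_x=\{y\in A: |y-x|\le r\},\qquad g(x)=\min_{B_x}f,\qquad \mathcal M=\{m\in A: f(m)=g(m)\}.$$
The points of $\mathcal M$ are called *traps*. We call $f$ *admissible* if

- **(H1)** $f$ is $C^2$ near $A$ and its critical points in $A$ are nondegenerate,
- **(H2)** every trap $m$ is interior to $A$ and is the only minimum point of $f$ on $B_m$,
- **(H3)** $\min f=0$, and this value is attained at a single point $o$.

If (H1) holds and $f|_A$ has no local minimum on the boundary, then (H2) holds for all small $r$, and the traps are the local minima.

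A *chain* is a finite sequence $x_0,\dots,x_n$ in $A$ with $|x_{j+1}-x_j|\le r$. For a trap $m\ne o$ let
$$h(m)=\inf\ \max_j\frac{f(x_j)+f(x_{j+1})}2,$$
where the infimum is over the chains from $m$ to $o$. Define
$$D=D(f)=\max_{m\in\mathcal M\setminus\{o\}}\frac{h(m)-f(m)}{f(m)},$$
and $D=0$ if $o$ is the only trap. Otherwise $D>0$. The number $h(m)$ differs by $O(r)$ from the mountain pass level between $m$ and $o$.

Let $f_1,\dots,f_k$ belong to a fixed finite family of admissible functions, and let $\widehat f(x)=\sum_i f_i(x_i)$ for $x\in A^k$. Objects attached to $f_i$ carry the index $i$ when necessary. Let $Y_t=(Y_{t,1},\dots,Y_{t,k})$, where all $Y_{t,i}$ are independent and uniform in the ball of radius $r$ about the origin. The algorithm is
$$X_{t+1}=\begin{cases}X_t+Y_t,&\text{if } X_t+Y_t\in A^k\text{ and }\widehat f(X_t+Y_t)<\widehat f(X_t),\\ X_t,&\text{otherwise.}\end{cases}\tag{2.1}$$
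We assume that the starting point satisfies, for a fixed $\varepsilon_0>0$,

- **(H4)** $\sum_i\operatorname{dist}(X_{0,i},\mathcal M_i)\ge\varepsilon_0k$.

For example, all particles may start at one point close to a wrong minimum. We will see that $X_t$ converges almost surely to a point $X_\infty\in\mathcal M_1\times\dots\times\mathcal M_k$. In both theorems $k\to\infty$ with all other data fixed, and the estimates are uniform in $X_0$.

**Theorem 1.** *Let $f_1=\dots=f_k=f$ be admissible with $D>0$, and assume (H4). Let $N_k$ be the number of indices $i$ with $X_{\infty,i}\ne o$. Then*
$$EN_k=k^{1-1/D+o(1)}.$$
*Moreover:*

1. *if $D<1$, then $P(\widehat f(X_\infty)>0)=k^{1-1/D+o(1)}\to0$;*
2. *if $D>1$, then $\log N_k/\log k\to1-1/D$ in probability, and so $P(\widehat f(X_\infty)=0)\to0$.*

**Theorem 2.** *Let $f$ be admissible with $D>0$, let $z$ be an interior point of $A$, and let*
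$$\widehat f(x)=f(x_1)+\sum_{i=2}^k|x_i-z|^2 .$$
*If (H4) holds, then $P(\widehat f(X_\infty)>0)=k^{-1/D+o(1)}$.*

In Theorem 2 the first particle may start exactly at a wrong minimum.

**Remark 1.** Let $A=[-2,2]$, $f'(x)=(x^2-1)(x-a)$ and $f(-1)=0$, where $0<a<1$. As $r\to0$,
$$D\to\frac{(1-a)^3(3+a)}{16a},$$
which equals one at $a\approx0.129$. For larger $a$ and any sufficiently small fixed $r$, the search selects the best of the $2^k$ local minima with probability tending to one.

**Remark 2.** For $D=1$ we do not determine the limit of the probability of success. We also make no claim of efficiency: at the decisive stage, a proposal is accepted with probability exponentially small in $k$.

## 3. Some estimates from the theory of metastability

Throughout, $\Lambda=\log k$ and $k$ is large. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. We write $u\lesssim v$ if $u\le k^{o(1)}v$ uniformly. A probability is *negligible* if it is $O(k^{-K})$ for every $K$. We put $\Theta=\lfloor k\Lambda^{-5}\rfloor$.

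Fix an admissible $f$ and let $U=f+g$. A step from $x$ to $y\in B_x$ has *height* $f(x)+f(y)$ and *cost* $\chi(x,y)=f(y)-g(x)\ge0$. Then
$$U(x)+\chi(x,y)=f(x)+f(y)=U(y)+\chi(y,x).\tag{3.1}$$
Hence a chain from $x_0$ which contains a step of height at least $u$, or a point with $U\ge u$, has total cost at least $u-U(x_0)$.

For distinct traps, let $H(m,m')$ be the infimum of the largest height over the chains from $m$ to $m'$. Thus $H(m,o)=2h(m)\le(1+D)U(m)$.

We need three elementary facts.

**(G1)** The sets $B_x$ are convex, have volumes bounded below, and depend on $x$ in a Lipschitz way in the Hausdorff metric. So $g$ is Lipschitz, and $\operatorname{vol}(B_x\cap B(y,t))\ge ct^d$ for $y\in B_x$ and $t\le1$.

**(G2)** By (H1) and (H2), $\mathcal M$ is finite. For small $\rho$ the *wells* $O_m=B(m,\rho)$ are disjoint, and every $x\in O_m$ satisfies
$$B(m,2\rho)\subset B_x,\qquad f(y)-f(m)\ge c|y-m|^2\quad(y\in B_x).$$
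Hence $g=f(m)$ on $O_m$, and $f-g\ge c\operatorname{dist}(\cdot,\mathcal M)^2$ on $A$. We fix $\rho$ so small that the oscillation of $U$ on each well is less than half of every positive difference of values of $U$ on $\mathcal M$. We write $O'_m$ for the concentric balls of a fixed radius $\rho'\le\rho$.

**(G3)** For each $\rho'$ there are $\delta>0$ and $L$ such that a step of cost at most $\delta$ cannot leave any $O'_m$, and $L$ consecutive such steps end in $\bigcup O'_m$. Indeed, for small $\delta$, such a step from outside this union lowers $f$ by at least $\delta$. For $\rho'=\rho$ we fix $\delta,L$ common to our finite family and call these steps *cheap*. In particular, $L+1$ steps of cost zero lead from any point to a trap.

A chain from $O_m$ to $O_{m'}$, $m\ne m'$, has a step of height at least $H(m,m')$. To see this, add $m$ and $m'$ at its ends. By (3.1) and (G2), the largest height does not increase.

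Let $c\Lambda\le b\le C\Lambda$, and fix a sequence $\Xi=k^{o(1)}$. A *$b$-walk* is an adapted process $\xi_n$ such that, given the past, $\xi_{n+1}$ has a density $q$ on $B_{\xi_n}$ with
$$\Xi^{-1}e^{-b\chi(\xi_n,y)}\le q(y)\le\Xi e^{-b\chi(\xi_n,y)}.\tag{3.2}$$
By (G1), we may take $\Xi$ so large that the density proportional to $e^{-bf}$ qualifies. A $b$-walk need not be Markov, so the results of [1, 12] do not apply directly. It remains a $b$-walk when restarted at a stopping time. We say that it *visits* a trap when it comes within $\Lambda^{-1/2}$ of it.

For a bounded number of steps, (3.2) and (G1) give:

- **(W1)** the total cost is at least $t$ with probability $\lesssim e^{-bt}$;
- **(W2)** the walk follows a given chain of cost $t$ from $\xi_0$, with error $O(1/b)$, with probability $\gtrsim e^{-bt}$.

If $D>0$, let $m^*$ be a trap at which the maximum defining $D$ is attained, and put
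$$\Gamma^*=H(m^*,o)-U(m^*)=DU(m^*).$$

**Lemma 1.** *The following estimates hold uniformly over $b$-walks.*

(a) *For $n\le k^2$, the step from $\xi_n$ has height at least $u$ with probability $\lesssim e^{-b(u-U(\xi_0))}$. The same bound holds for $P(U(\xi_n)\ge u)$.*

(b) *With probability $\gtrsim1$, the walk visits $o$ within $Ce^{bDU(\xi_0)}$ steps.*

(c) *Let $D>0$, $\xi_0\in O_o$, and let $\theta>0$ be small and fixed. The walk visits $m^*$ within $e^{b(\Gamma^*-\theta)}$ steps with probability at least $e^{-b(U(m^*)+C\theta)}$, where $C$ does not depend on $\theta$.*

*Proof.* *Reduction to the traps.* This step follows the method of Freidlin and Wentzell [5]. Fix a small $\epsilon>0$ and put $R=e^{\epsilon b}$ and $\nu=|\mathcal M|$. For traps $m$ and nonempty proper subsets $S\subset\mathcal M$ let
$$\pi_m=e^{-bU(m)},\qquad H_S=\min_{m\in S,\ m'\notin S}H(m,m'),\qquad \kappa_S=e^{-bH_S}.$$
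Choose $\rho'$ so that $U\le U(m)+\epsilon/2$ on each $O'_m$.

Take a chain from $S$ to $\mathcal M\setminus S$ with heights at most $H_S+\epsilon/2$. Attach to each of its points a zero-cost descent to a trap. Some consecutive points $x,y$ descend to a trap $m_S\in S$ and to a trap outside $S$, respectively. Reverse the first descent, step from $x$ to $y$, and follow the second descent. By (3.1), this chain has cost
$$f(x)+f(y)-U(m_S)\le H_S+\epsilon/2-U(m_S).$$
Its length is at most $L_0=2L+3$.

A chain with $L_1$ steps which avoids $\bigcup O'_m$ has cost at least $cL_1-\max f$. By (W1), we can fix $L_1$ so that its probability is at most $k^{-K}$, with $K$ as large as we please. Let $M=L_0+L_1+1$. Let $\ell_j$ be the trap whose ball $O'_m$ is met first during $[jM,jM+L_1]$. If there is none, the process $\ell$ is killed. We condition on the past up to the time at which $\ell_j$ is determined. Then
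$$\begin{aligned}P(\ell_{j+1}\in S\mid\text{past})&\le R\kappa_S/\pi_m&&\text{if }\ell_j=m\notin S,\\ P(\ell_{j+1}\in\mathcal M\setminus S\mid\text{past})&\ge R^{-1}\kappa_S/\pi_{m_S}&&\text{if }\ell_j=m_S.\end{aligned}\tag{3.3}$$
The first bound follows from (3.1) and (W1). For the second, use (W2): step to $m_S$, follow the chain above, and stay at its last point until time $(j+1)M$. Also, every change of trap has conditional probability $o(1)$, by (G2) and (W1).

*Proof of (a).* We use a concave majorant, in the manner of Lovász and Simonovits [9]. Condition on $\ell_0=m_0$ and let $p_j(m)=P(\ell_j=m)$. Let $\varphi$ be the continuous piecewise linear function on $[0,\pi(\mathcal M)]$ such that $\varphi(0)=0$, the slope is divided by $R^3$ at each interior point of the form $\pi(S)$, and the last slope is $1/\pi_{m_0}$. We claim that
$$p_j(S)\le\varphi(\pi(S))\quad\text{for all }S.$$
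This is clear for $j=0$, and for $S=\emptyset$ or $S=\mathcal M$.

Assume the claim for $j$ and fix any other $S$. Let $\Delta=\varphi(\pi(S))-p_j(S)\ge0$, and let $\lambda$ be the right slope at $\pi(S)$. Applying the hypothesis to $S\cup\{m\}$ and to $S\setminus\{m\}$, we get
$$p_j(m)\le\lambda\pi_m+\Delta\quad(m\notin S),\qquad p_j(m)\ge R^3\lambda\pi_m-\Delta\quad(m\in S).$$
By (3.3), the mass entering $S$ is at most $\nu R\lambda\kappa_S+o(1)\Delta$. The mass leaving it is at least $R^2\lambda\kappa_S-o(1)\Delta$. Hence $p_{j+1}(S)\le p_j(S)+\Delta$, which proves the claim.

In particular, $p_j(m)\le R^C\pi_m/\pi_{m_0}$, where $C$ depends only on $\nu$. By (W1), $P(\ell_0=m_0)\lesssim\pi_{m_0}e^{bU(\xi_0)}$. So, without conditioning,
$$P(\ell_j=m)\lesssim R^C\pi_me^{bU(\xi_0)}.$$

For $n\ge L_1$, take the largest $j$ with $jM+L_1\le n$. Given $\ell_j=m$, the event in (a) has probability $\lesssim Re^{-b(u-U(m))}$, by (W1). Now sum over $m$. We may assume $u\le2\max f$, so the probability of killing, at most $k^{3-K}$, is absorbed when $K$ is large. For $n<L_1$ use (W1) directly. Since $\epsilon$ is arbitrary, the first assertion follows, and (3.1) gives the second.

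*A hitting estimate.* Let $Z\subset\mathcal M\setminus\{m_0\}$ be nonempty, with $U\ge U(m_0)$ on $\mathcal M\setminus Z$. Let $\Gamma>2\epsilon$ and $u\ge U(m_0)+\Gamma$. Assume that whenever $m_0\in S\subset\mathcal M\setminus Z$,
$$H_S\le u,\qquad H_S\le U(m)+\Gamma\quad\text{for all traps }m\notin S\cup Z.\tag{3.4}$$
We show that a walk started in $O_{m_0}$ visits a trap of $Z$ within $e^{b\Gamma}/R$ steps with probability at least
$$R^{-C}e^{-b(u-U(m_0)-\Gamma)},\qquad C=C(\nu).\tag{3.5}$$
At the price of two extra steps and a factor $k^{o(1)}$, it suffices to start from $\ell_0=m_0$ and make $\ell$ enter $Z$.

Put $t=e^{b\Gamma}R^{-2}$. Stop $\ell$ when it enters $Z$ or is killed. In addition, before each transition, stop it independently with probability $1/(t+1)$. Let $\mu(m)$ be the expected number of transitions attempted from $m$. The probability of an independent stop at $m$ is $\mu(m)/t$, so the probability of killing is at most $tk^{-K}$.

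Let $p$ be the probability of entering $Z$. We may assume $p<1/4$, and then $\sum\mu(m)\ge t/2$. The function $v=\mu/\pi$ vanishes on $Z$ and satisfies $\max v\ge t/(2\nu\pi_{m_0})$. Arrange its values in decreasing order and cut at the first drop by a factor greater than $R^5$. This gives a set $S$, disjoint from $Z$, with
$$v_*:=\min_Sv\ge R^{-5\nu}\max v,\qquad v\le R^{-5}v_*\ \text{ outside }S.$$

By (3.3), the expected number of transitions from $S$ to $\mathcal M\setminus S$ exceeds that in the opposite direction by at least $v_*\kappa_S/(2R)$. This is possible only if $m_0\in S$. The difference is then the probability that the last trap lies outside $S$. Therefore
$$\frac{v_*\kappa_S}{2R}\le p+tk^{-K}+\sum_{m\notin S\cup Z}\frac{v(m)\pi_m}{t}.$$
By (3.4), the sum is at most $\nu R^{-3}v_*\kappa_S$. As $\kappa_S\ge e^{-bu}$, we obtain the bound (3.5) for $p$. The independent stop occurs within $t\Lambda^2$ transitions, except with negligible probability. This gives the required time bound.

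*Proof of (b).* By (W2), with probability $\gtrsim1$ the walk descends in a bounded time to a trap $m_0$ with $U(m_0)\le U(\xi_0)$. If $m_0\ne o$, apply (3.5) with
$$Z=\{m:U(m)<U(m_0)\},\qquad u=H(m_0,o),\qquad \Gamma=u-U(m_0)\le DU(\xi_0).$$
Repeat this at most $\nu$ times, and recall that $\epsilon$ is arbitrary.

*Proof of (c).* Take $m_0=o$, $Z=\{m^*\}$, $u=H(m^*,o)$, $\Gamma=\Gamma^*$ and $\epsilon=\theta$. For $S$ and $m$ as in (3.4), we have $H_S\le u$ and $H_S\le H(m,o)\le(1+D)U(m)$. Thus
$$H_S-U(m)\le\frac D{1+D}H_S\le\frac D{1+D}u=\Gamma^*,$$
and (3.5) applies. □

**Lemma 2.** *Every $b$-walk has the following properties.*

(a) *Let $\xi_0\in O'_m$ and $n\le k^2$. With probability at least $1-k^{-c}$, where $c$ depends on $\rho'$, the point $\xi_n$ lies in some $O'_{m'}$ with $f(m')\le f(m)$.*

(b) *Let $2bD\max f\le\Lambda/4$. The walk visits $o$ within $\sqrt k$ steps, except with negligible probability. For $\sqrt k\le n\le k^2$ we have $P(\xi_n\notin O_o)\le k^{-c}$.*

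(c) *Let $D>0$. The probability that the walk visits $o$ during $[0,\Theta)$ but not during $[\Theta,2\Theta)$ is $\lesssim k^{-1/D}$.*

*Proof.* (a) By (W1) and (G3), applied to the last boundedly many steps, $\xi_n\in\bigcup O'_{m'}$ except with probability $k^{-c}$. Lemma 1(a) and the choice of $\rho$ exclude the higher wells.

(b) By Lemma 1(b), each period of $Ck^{1/4}$ steps contains a visit with conditional probability $\gtrsim1$. After the first visit, use Lemma 1(a) and the bound $U\ge c$ outside $O_o$.

(c) Fix $0<\alpha<1/D$ and $0<\epsilon<1-\alpha D$. Divide $[\Theta,2\Theta)$ into $\lfloor k^\epsilon\rfloor$ almost equal periods. By Lemma 1(a), applied from the first visit, the probability that $U>\alpha\Lambda/b$ at the start of some period is $\lesssim k^{\epsilon-\alpha}$. A period which starts with $U\le\alpha\Lambda/b$ is longer than $Ck^{\alpha D}$, so it contains a visit with conditional probability $\gtrsim1$. Failure in all these periods has negligible probability. Let $\alpha\to1/D$ and $\epsilon\to0$. □

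A *$b$-system* is a finite set of particles which at each time move one after another, in a fixed order. Each move must satisfy (3.2), for the particle's own function, conditionally on everything that happened before it.

**Lemma 3.** *Consider a $b$-system of $l$ particles. Let $E_i$ depend on the first $n$ steps of the $i$-th particle, and let $V$ count the events $E_i$ that occur.*

1. *If each $E_i$ has probability at most $p$ for every $b$-walk with the given starting point, then $E2^V\le e^{pl}$.*
2. *If each has probability at least $p$ for every such walk, then $E2^{-V}\le e^{-pl/2}$.*

*Proof.* Let $\psi_{i,n}=2^{\pm\mathbf 1_{E_i}}$, with the sign corresponding to the case. Define functions of the path backwards by
$$\psi_{i,j}(x_0,\dots,x_j)=\sup_q\int\psi_{i,j+1}(x_0,\dots,x_j,y)\,q(y)\,dy,$$
where $q$ ranges over the probability densities satisfying (3.2). A maximizer equals the upper bound in (3.2) where the integrand exceeds a suitable quantile, the lower bound where it is smaller, and a fixed mixture of them at the quantile. So these functions are Borel, and $\psi_{i,0}$ is attained by a $b$-walk. Hence $\psi_{i,0}\le1+p$, respectively $\psi_{i,0}\le1-p/2$. The product over $i$ of the current values is a supermartingale with respect to the successive single moves. □

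## 4. Some estimates for conditioned sums

For $x\in A^k$ put
$$G(x)=\sum_i g_i(x_i),\qquad W(x)=\widehat f(x)-G(x).$$
Let $x^0=X_0,x^1,x^2,\dots$ be the successive accepted states of (2.1). Given $x^n=x$, the next state is uniform on
$$\Big\{y\in\prod_iB_{x_i}:\ \Sigma(y)<W(x)\Big\},\qquad \Sigma(y)=\sum_i\chi_i(x_i,y_i),\tag{4.1}$$
and $\widehat f$ decreases by $W(x)-\Sigma(y)$. Almost surely $W(x^n)>0$ for all $n$, so the sequence is infinite.

For fixed $k$, a state with $W\ge\epsilon$ yields a decrease of at least $\epsilon/2$ with probability bounded below. Hence $W(x^n)\to0$ almost surely. Eventually all particles are in wells and all steps are cheap. This proves the existence of $X_\infty$. From now on, time counts accepted steps.

For one admissible $f$ and $\gamma\ge0$, let $Y$ have the law $q_{\gamma,x}$ on $B_x$ with density proportional to $e^{-\gamma f}$. Put $\phi_\gamma(x)=E\chi(x,Y)$, so that $\partial_\gamma\phi_\gamma=-\operatorname{Var}f(Y)$.

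**Lemma 4.** *Uniformly in $x\in A$:*

(a) *$P(\chi(x,Y)>t)\le C(1+\gamma)^de^{-\gamma t}$ and $\phi_\gamma(x)\le C\log(2+\gamma)/(1+\gamma)$;*

(b) *$\operatorname{Var}f(Y)\ge c(1+\gamma)^{-4d}$;*

(c) *$E(f-g)(Y)\ge c/(1+\gamma)$.*

(d) *Uniformly for $x$ in the wells, $\gamma\chi(x,Y)$ converges with all moments, as $\gamma\to\infty$, to the gamma law of shape and mean $d/2$.*

*Proof.* By (G1), the integral of $e^{-\gamma\chi(x,\cdot)}$ over $B_x$ is at least $c(1+\gamma)^{-d}$. This gives (a).

Near every point of $A$, some first or second directional derivative of $f$ is bounded away from zero. Thus $\operatorname{vol}\{|f-t|\le\zeta\}\le C\sqrt\zeta$ for all $t$. For $\zeta=c(1+\gamma)^{-2d}$ this set has probability at most $1/2$, which gives (b).

For (c), let $t=(1+\gamma)^{-1/2}$ and $\zeta<1$. Suppose that $B_x$ meets $B(m,\zeta t)$ for a trap $m$. Then $B_x\cap B(m,2t)$ has volume at least $ct^d$, and the density varies on it by a bounded factor. So $P(|Y-m|<\zeta t)\le C\zeta^d$. Choose $\zeta$ small and use (G2).

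Part (d) is Laplace's method, which is uniform by (G2). □

For a state $x$ with $W(x)>0$, define
$$\gamma(x)=\min\Big\{\gamma\ge0:\sum_i\phi_{\gamma,i}(x_i)\le W(x)\Big\}.$$
Let $Q$ be the product of the laws $q_{\gamma(x),x_i}$, each taken for its own $f_i$.

**Lemma 5.** *Let $\gamma=\gamma(x)\le\Lambda^2$, and let $y$ be the next accepted state.*

(a) *The law of $y$ is at most $kQ$.*

(b) *The decrease of $\widehat f$ is at least $\Lambda^{-3}$ with probability at least $1/k$. If $\gamma\ge1$, this probability is at least $\Lambda^{-C}$, and a decrease greater than $\Lambda^2$ has negligible probability.*

(c) *Let $2\le\gamma\le\Lambda^2/2$ and $i\le\lceil k/2\rceil$. Given $y_1,\dots,y_{i-1}$ with*
$$\Big|\sum_{j<i}\big(\chi_j(x_j,y_j)-\phi_{\gamma,j}(x_j)\big)\Big|\le k^{2/3},\tag{4.2}$$
*the density of $y_i$ is within a factor $\Lambda^C$ of $e^{-\gamma\chi_i(x_i,\cdot)}$.*

(d) *If all particles are in wells and $\gamma\ge C$, then, without any upper restriction on $\gamma$, (a) holds and the decrease is at least $cW(x)/k$ with probability at least $c$.*

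*Proof.* Put $s=\log\Lambda/(1+\gamma)$. By Lemma 4(a), one cost exceeds $Cs$ with probability at most a prescribed negative power of $\Lambda$. Together with Lemma 4(b), this shows that its third absolute central moment is at most $Cs$ times its variance.

Let $\Sigma$ be a sum of between $k/3$ and $k$ such independent costs, with mean $\mu$ and variance $\sigma^2$. Then $\sqrt k\,\Lambda^{-C}\le\sigma\le C\sqrt k$. The Berry–Esseen theorem [4, XVI.5] bounds the error of the normal approximation to its distribution function by $C\sigma^{-3}$ times the sum of the third absolute central moments, hence by $Cs/\sigma$.

Take $w=C_1s$ with $C_1$ large. Every interval of length $w$ then has probability at most $Cw/\sigma$. If it lies in $[\mu-\sigma,\mu+\sigma]$, it has probability at least $cw/\sigma$. Therefore the function
$$\psi(z)=E\big[e^{\gamma(\Sigma-z)};\ \Sigma<z\big]\le1$$
satisfies
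$$\psi(z)\ge ce^{-\gamma w}\frac w\sigma\quad\text{if }|z-\mu|\le\frac\sigma2,\qquad\psi(z)\le C\frac w\sigma\quad\text{if }\gamma\ge1.\tag{4.3}$$
Here $e^{-\gamma w}\ge\Lambda^{-C}$ and $w\ge\Lambda^{-3}$.

By (4.1), the density of $y$ with respect to $Q$ is
$$e^{\gamma(\Sigma-W)}\mathbf 1_{\{\Sigma<W\}}/\psi(W).$$
The probability of a decrease greater than $t$ is thus $e^{-\gamma t}\psi(W-t)/\psi(W)$. If $\gamma>0$, then $\mu=W$, and (4.3) gives (a) and (b). If $\gamma=0$, then $\mu\le W$ and $\psi(W)\ge\psi(W-w)\ge1/3$, with the same conclusions.

For (c), let $z=W-\sum_{j<i}\chi_j(x_j,y_j)$. By (4.2) and Lemma 4(b), there is $\gamma'$ with
$$|\gamma'-\gamma|\le k^{-1/4},\qquad\sum_{j\ge i}\phi_{\gamma',j}(x_j)=z.$$
The conditional density of $y_i$ is proportional to $e^{-\gamma'\chi_i}\widetilde\psi(z-\chi_i)$, where $\widetilde\psi$ is formed with $\gamma'$ and the indices $j>i$. The argument of $\widetilde\psi$ differs from the corresponding mean by $O(1)$. By (4.3), this factor varies by at most $\Lambda^C$. Normalizing gives (c).

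In (d), Lemma 4(d) lets us repeat the argument with $s=1/\gamma$. Now $\sigma\asymp\sqrt k/\gamma$, $e^{-\gamma w}\ge c$ and $W\asymp k/\gamma$. □

## 5. The cooling of the swarm

**Theorem 3.** *Let $f_1,\dots,f_k$ belong to a fixed finite admissible family, and assume (H4). Let $I$ be a nonempty set of indices with $f_i=f$, where $D=D(f)>0$. Let $N_I$ count the $i\in I$ with $X_{\infty,i}\ne o$. Then*
$$EN_I\lesssim|I|k^{-1/D},\qquad P(N_I>0)\gtrsim\min\{1,|I|k^{-1/D}\}.$$
*If $|I|\ge k^{1/D+c}$, then $P(N_I\ge|I|k^{-1/D-\epsilon})\to1$ for every $\epsilon>0$.*

*Proof.* Write $F_n,G_n,W_n,\gamma_n$ for the values of $\widehat f,G,W,\gamma$ at $x^n$, and put
$$\beta_n=\frac{kd}{2W_n}.$$
Always $\beta_n\ge c$. By (H4) and (G2), $\beta_0\le C$. By Lemma 4(a), $\gamma_n\le C\beta_n^{3/2}$.

Fix $K>2+1/D$. Choose $a_0>0$ with $16a_0D(f_i)\max f_i\le1$ for all functions of the family. Let $a_1\ge4/\Gamma^*$ be a large constant, specified in Step 4. Let $t_0$ and $\tau$ be the first times at which $\beta_n\ge a_0\Lambda$ and $\beta_n\ge a_1\Lambda$, respectively. Lemma 5 applies at all times $n<\tau$.

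The symbol $\omega$ denotes a deterministic bound which is $O(k\Lambda^{-j})$ for every $j$. We will use repeatedly that, when $\beta=O(\Lambda)$, a change of $W$ by $O(k\Lambda^{-3})$ changes $\beta$ by $o(1)$.

*Step 1. Single steps.* Except with negligible probability, the following hold.

- **(E1)** We have $\tau\le k^3$, and at most $k\Lambda^C$ times $n<\tau$ have $\gamma_n\ge1$.
- **(E2)** For every $n<\tau$, we have $\beta_{n+1}\le C(1+\gamma_n)$, and at most $Cke^{-c\gamma_n}+k^{2/3}$ particles make a step which is not cheap. If $\gamma_n\ge1$, then $F_n-F_{n+1}\le\Lambda^2$. Moreover, (4.2) holds for all $i\le\lceil k/2\rceil$, both in the natural order of the particles and in the reverse order.

Indeed, there are at most $Ck\Lambda^3$ decreases of size $\Lambda^{-3}$ or more, so (E1) follows from Lemma 5(b). For (E2), use Lemma 5(a),(b), Lemma 4(a),(c) and Hoeffding's inequality [7]. The latter says that a sum of at most $k$ independent, uniformly bounded variables deviates from its mean by $k^{2/3}$ with probability at most $2e^{-ck^{1/3}}$.

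In particular, $\beta_{n+1}\le C\beta_n^{3/2}$ for $n<\tau$. Suppose that $n\le\tau$ and $\beta_n\ge\sqrt\Lambda$. Then $n\ge L$, and the preceding $L$ values of $\gamma$ are at least $\Lambda^c$. By (E2) and (G3), all but $\omega$ particles are in wells at time $n$. Lemma 4(d) and the monotonicity of $\phi_\gamma$ now give
$$\gamma_n=(1+o(1))\beta_n.\tag{5.1}$$
If also $n<\tau$, then all but $\omega$ particles keep their value of $g_i$ in the next step. Hence
$$|\beta_{n+1}-\beta_n|=o(1).\tag{5.2}$$
On the other hand, if $\beta_n<\sqrt\Lambda$, then $\beta_{n+1}\le C\Lambda^{3/4}$.

*Step 2. Comparison with a $b$-system.* Call $[n,n']\subset[0,\tau]$ *steady* if $\beta_n\ge a_0\Lambda/2$ and $|\beta_j-\beta_n|\le5$ for $n\le j<n'$.

Start at a stopping time $n<\tau$ with $b=\beta_n\ge a_0\Lambda/2$, and reveal the moves of the first $\lceil k/2\rceil$ particles in order. Let an auxiliary system copy these moves as long as $j<\tau$, $|\beta_j-b|\le5$, the estimate (5.1) holds, and (4.2) holds for the moves already revealed. From the first violation on, let its particles move independently with the laws $q_{b,\cdot}$.

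By Lemma 5(c), this is a $b$-system for a suitable $\Xi=k^{o(1)}$. On (E1) and (E2) it agrees with the true particles throughout every steady interval starting at $n$. The other half of the swarm is treated in the reverse order.

Apply Lemma 2(a),(b) and Lemma 3 to both halves. The particles outside the wells at time $n$ contribute at most $\omega$ to the change of $G$. A union bound over $n$ and $n'$ shows that, except with negligible probability:

- **(E3)** Every steady interval $[n,n']$ of length at most $\Theta$ satisfies $G_{n'}\le G_n+\omega$. If also $\beta_n\le2a_0\Lambda$ and $n'-n\ge\sqrt k$, then $G_{n'}\le\omega$.

*Step 3. The cooling is slow.* Assume (E1)–(E3). By Step 1, $\beta_{t_0}=a_0\Lambda+o(1)$. Let $n$ be the least time such that $\beta_j\ge a_0\Lambda-3$ on $[n,t_0]$. By Step 1 again, $\beta_n\le a_0\Lambda-2$. All subintervals of $[n,t_0]$ are steady.

If $t_0-n\le\Theta$, then $W_{t_0}\ge W_n-\Theta\Lambda^2-\omega$. This gives $\beta_{t_0}\le\beta_n+o(1)$, a contradiction. So $[t_0-\Theta,t_0]$ is steady, and (E3) yields $G_{t_0}\le\omega$.

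We claim that $\tau-t_0\le J\Theta$ for some $J=\Lambda^C$, and that for $t_0\le n\le n'\le\tau$,
$$\beta_{n'}\ge\beta_n-o(1),\qquad|\beta_{n'}-\beta_n|=o(1)\quad\text{if }n'-n\le2\Theta.\tag{5.3}$$
Use induction on $n'$. If (5.3) holds before $n'$, then $\gamma_j\ge1$ on $[t_0,n')$, and (E1) gives $n'-t_0\le J\Theta$. For each $n\in[t_0,n']$, the interval $[t_0,n]$ splits into at most $J$ steady intervals of length at most $\Theta$. Hence $0\le G_n\le(J+1)\omega$, with $\omega$ taken from (E3). Consequently
$$W_{n'}-W_n=F_{n'}-F_n+O(J\omega),\qquad0\le F_n-F_{n'}\le(n'-n)\Lambda^2.$$
This proves (5.3), with errors independent of the induction step.

*Step 4. Freezing.* If Lemma 5(a) applies and $\gamma_n\ge a_1\Lambda/3$, then some particle makes a step which is not cheap with probability at most
$$Ck^2(1+\gamma_n)^de^{-\delta\gamma_n}.$$
Choose $a_1$ so large that this is at most $k^{-K-4}$. By (5.1) and (5.3), the last $3\Theta$ steps before $\tau$ have $\gamma_n\ge a_1\Lambda/3$. So, except with probability $O(k^{-K})$, every particle stays in one well during $[\tau-2\Theta,\tau]$.

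After $\tau$, as long as the particles remain in these wells, $G$ is constant and $W$ decreases. Lemma 4(d) keeps $\gamma_n\ge a_1\Lambda/3$, and Lemma 5(d) applies. Except with probability $O(k^{-K})$, the next $k^2$ steps are cheap for all particles and bring $W$ below $\delta$. All later steps are then cheap by (4.1).

We have obtained an event $\mathcal E$, with $P(\mathcal E^c)=O(k^{-K})$, on which (E1)–(E3) and (5.3) hold and no particle changes its well after time $\tau-2\Theta$.

*Step 5. The upper bound.* Let $t_j=t_0+j\Theta$, and call $[t_j,t_{j+1})$ the $j$-th block. Suppose that $\mathcal E$ holds and that a particle $i\in I$ does not converge to $o$. Then it does not visit $o$ in the last complete block before $\tau$. So either it does not visit $o$ in block $0$, or it visits $o$ in some block and not in the next complete one.

By (5.3), two consecutive complete blocks form a steady interval. Step 2 and Lemma 2(b),(c) therefore give
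$$P(X_{\infty,i}\ne o)\lesssim Jk^{-1/D}+k^{-K}\lesssim k^{-1/D}.$$
Summing over $I$ proves the first assertion.

*Step 6. Reaching the worst trap.* After relabelling and discarding at most half of $I$, we may assume that $I$ lies in the first half of the swarm. Fix a small $\theta>0$ and put
$$b_*=\frac{\Lambda}{\Gamma^*-\theta/2}.$$
Our choice of constants gives $8a_0\Lambda\le b_*\le a_1\Lambda/2$. Let $j_*$ be the first index with $\beta_{t_j}\ge b_*$. On $\mathcal E$, block $j_*$ is complete and $\beta_{t_{j_*}}=b_*+o(1)$.

Apply Lemma 2(b) in block $0$ and Lemma 2(a) in the following blocks. Each particle of $I$ lies in $O_o$ at time $t_{j_*}$, except with probability $Jk^{-c}+O(k^{-K})=o(1)$. Hence, with probability tending to one, at least half of $I$ lies there.

For $b=b_*+O(1)$ we have $e^{b(\Gamma^*-\theta)}<\Theta$. By Lemma 1(c), a $b$-walk started in $O_o$ visits $m^*$ during one block with probability at least
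$$p=k^{-1/D-C\theta},$$
where $C$ does not depend on $\theta$. Let $V$ count the particles of $I$ which visit $m^*$ during block $j_*$ and before $\tau$. Step 2 and Lemma 3, applied conditionally at $t_{j_*}$, give
$$P(V\ge1)\ge c\min\{1,p|I|\},\qquad P(V\ge p|I|/4)\to1\quad\text{if }p|I|\to\infty.\tag{5.4}$$
Here the error $P(\mathcal E^c)$ is absorbed by the choice of $K$.

*Step 7. The visitors do not return.* List these particles in the order of their first visits in block $j_*$, breaking ties by index. The time of the $l$-th first visit is a stopping time, and the identity of the visitor is known then. Condition on the past at that time. We show that the probability that $\mathcal E$ holds and this particle converges to $o$ is $o(1)$, uniformly.

Choose $\rho'$ so that $U\le U(m)+\theta/4$ on every $O'_m$. Cut the time remaining until $\tau$ into at most $J$ intervals of length $\Theta$, the last possibly shorter. On $\mathcal E$ they are steady, with $b\ge b_*-o(1)$.

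Suppose that the particle starts such an interval in some $O'_m$ with $f(m)\le f(m^*)$. This is true for the first interval. By Lemma 1(a), its auxiliary walk makes a step of height at least $H(m^*,o)$ within $\Theta$ steps with probability
$$\lesssim\Theta e^{-b_*(\Gamma^*-\theta/4)}\le k^{-c}.$$
By Lemma 2(a), after $\Theta$ steps it is again in a ball $O'_{m'}$ with $f(m')\le f(m^*)$, except with probability $k^{-c}$. The total error is $O(Jk^{-c})=o(1)$. A particle cannot pass from $O_{m^*}$ to $O_o$ without a step of height at least $H(m^*,o)$. Together with Step 4, this proves the claim.

Applying the claim to the first visitor, we get
$$P(N_I>0)\ge(1-o(1))P(V\ge1)-P(\mathcal E^c).$$
If $p|I|\to\infty$, apply it to each of the first $\lfloor p|I|/4\rfloor$ visitors. By (5.4) and Markov's inequality, $N_I\ge p|I|/10$ with probability tending to one. Since $\theta$ is arbitrarily small, the remaining assertions follow. □

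## 6. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* Apply Theorem 3 with $I=\{1,\dots,k\}$. It gives $EN_k\lesssim k^{1-1/D}$.

If $D\le1$, it also gives
$$k^{1-1/D}\lesssim P(N_k>0)\le EN_k.$$
Since $\widehat f(X_\infty)>0$ exactly when $N_k>0$, this proves the formula for $EN_k$ in this range, and assertion 1.

If $D>1$, then for every $\epsilon>0$ we have $N_k\ge k^{1-1/D-\epsilon}$ with probability tending to one. This gives the lower bound for $EN_k$. Markov's inequality gives $N_k\le k^{1-1/D+\epsilon}$ with probability tending to one, and assertion 2 follows. □

*Proof of Theorem 2.* The function $|x-z|^2$ is admissible and $z$ is its only trap. So the particles $2,\dots,k$ converge to $z$ almost surely, and $\widehat f(X_\infty)>0$ exactly when $X_{\infty,1}\ne o$. Theorem 3 with $I=\{1\}$ shows that this has probability $k^{-1/D+o(1)}$. □
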